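# Least-Squares Persistence Surfaces: Lipschitz Stability Ends at p = 2, Hölder Stability Reaches the Bottleneck Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Machine learning with persistent homology needs representations of persistence diagrams (PDs) that remain stable however many points the diagrams have. A nontrivial additive representation can be Lipschitz only for the 1-Wasserstein distance. Fitting a surface to a PD by least squares has been proposed as a way around this obstacle. We study how far the proposal can go when the constants must not depend on the number of points.

A ridge fit is Lipschitz for the $p$-Wasserstein distance with $p\le2$ if its feature map is Lipschitz and vanishes on the diagonal. This covers B-splines. For $p>2$, no real, continuous, nondegenerate kernel gives a Lipschitz ridge fit. Moreover, no nonconstant function of finitely many continuous sums is uniformly continuous for the bottleneck distance.

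Nevertheless, we give an explicit power spline kernel for which the fit of smooth data is locally $1/4$-Hölder for the bottleneck distance. The bound is uniform in the number, separation and multiplicity of the points. It is also uniform in the ridge parameter, including exact interpolation. Under a mild regularity assumption, no kernel has an exponent above $1/2$.

## 1. Introduction

A persistence diagram records the topological features of a data set as a multiset of points in a half-plane. Most learning methods need this multiset to be turned into a vector. Since small noise can create arbitrarily many points near the diagonal, a useful stability bound for the vector should not depend on the number of points.

Reininghaus et al. (2015) showed that a nontrivial representation which adds up the contributions of the points has no such Lipschitz bound for the $p$-Wasserstein distance $W_p$ when $p>1$. The *persistence B-spline grid* (PB) was designed to escape this theorem (Anonymous). It assigns an *eminence* value to each point and fits a B-spline surface to these values by the least-squares iteration LSPIA (Deng & Lin, 2014). The PB paper states a Lipschitz bound for all $1\le p\le\infty$, working with a fixed number of points. Its later version retains only $p=1$ (Dong, Lin & Zhou, 2019). This leaves open the motivating question of how much stability least-squares fitting gains over addition.

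**Related Work.** Persistence images (Adams et al., 2017) are additive. Persistence landscapes (Bubenik, 2015) are Lipschitz for the bottleneck distance in the supremum norm, but they are built from order statistics and involve no fitting. Limitations of sum pooling on general sets were found by Wagstaff et al. (2019) and by Bueno & Hylton (2021).

Perturbation results for kernel interpolation usually assume well-separated sites, as in Bouchot & Hamm (2016). Without separation, the closest work we know is qualitative. Spectral synthesis describes when a function that vanishes on a closed set is a limit of functions that vanish near it (Adams & Hedberg, 1996). Pitt & Robeva (2003) connect this to the prediction of Gaussian fields.

The magnitude of a metric space is the squared norm of a kernel interpolant. Katsumasa, Roff & Yoshinaga (2025) conjectured that it is continuous at finite Euclidean sets, and Pendyala (2026) proves this. It can be discontinuous at compact sets (Gimperlein, Goffeng & Louca, 2022). None of these statements gives a rate that is uniform over all site configurations.

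**Our Contribution.** We consider eminence values given by a fixed function of the point. With constants independent of the number of points, we prove that

- ridge fits and LSPIA iterates are $W_2$-Lipschitz when the feature map is Lipschitz and vanishes on the diagonal (Theorem 4.1),
- no continuous nondegenerate kernel gives a $W_p$-Lipschitz ridge fit for any $p>2$ (Theorem 5.2),
- no nonconstant function of finitely many continuous sums is bottleneck stable, which excludes every fixed B-spline grid (Theorem 5.1),
- a power spline fit is bottleneck stable with Hölder exponent $1/4$, for every ridge parameter (Theorem 4.2),
- and no kernel with Lipschitz coordinates (Definition 5.1) has a bottleneck exponent above $1/2$ (Theorem 5.2).

Theorems 4.2 and 5.2 are the main results. The threshold $p=2$ is exact. We do not close the gap between the exponents $1/4$ and $1/2$.

## 2. Background

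Let $\Pi=\{(b,d):d\ge b\}$, and let $\Delta$ be its boundary, the diagonal. For $x=(b,d)$ write $\operatorname{pers}x=d-b$ and $\bar x=(d,b)$. A PD is a finite multiset in $\Pi\setminus\Delta$. We write $|\cdot|$ for the Euclidean norm, and $\lesssim$ for an inequality up to a constant that does not depend on the diagrams.

**Definition 2.1** *Add diagonal points to $D$ and $D'$ and list the results as $(x_i)_{i\le n}$ and $(x_i')_{i\le n}$. Then $W_p(D,D')$ is the minimum, over all such lists, of the $\ell^p$-norm of $(\|x_i-x_i'\|_\infty)_i$. The case $p=\infty$ is the bottleneck distance.*

Note that $W_p$ is nonincreasing in $p$.

A *kernel* $K$ is always real, continuous and positive semidefinite. Its reproducing kernel Hilbert space is $H$, and its *feature map* is $x\mapsto K_x=K(x,\cdot)\in H$. For a finite signed measure $f$ we put $Kf=\int K_z\,df(z)$.

We also need the splines of Duchon (1977). Fix $0<\beta<1$. Let $\mathcal V$ be the space of continuous functions on $\mathbb R^2$ whose gradient lies in the Sobolev space $H^{\beta/2}$, and put
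$$E(u,v)=c_\beta\int|\xi|^\beta\,\widehat{\nabla u}\cdot\overline{\widehat{\nabla v}}\,d\xi .$$
A finitely supported signed measure $a$ of total mass zero defines the *power spline*
$$u_a(x)=-\int|x-y|^\beta\,da(y).$$
This function is bounded and $\beta$-Hölder. Its derivatives of order $k\ge0$ are $O(|x|^{\beta-1-k})$ at infinity. It lies in $\mathcal V$, and $\nabla u_a\in L^{2+\beta}$.

The function $-|x|^\beta$ is a positive multiple of the fundamental solution of $(-\Delta_x)^{1+\beta/2}$, where $\Delta_x$ is the Laplacian. We may therefore choose $c_\beta>0$ so that
$$E(u_a,v)=\int v\,da\qquad(v\in\mathcal V).\tag{1}$$

## 3. Method and Algorithm

### 3.1. Construction of Least-Squares Persistence Surfaces

**Definition 3.1 (Persistence Surface)** *Given a kernel $K$, an eminence function $g\in H$ and a ridge parameter $\lambda>0$, the persistence surface $S_Dg$ is the minimizer over $h\in H$ of*
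$$\|h\|_H^2+\frac1\lambda\sum_{x\in D}\big(h(x)-g(x)\big)^2.\tag{2}$$
*For $\lambda=0$ it is the limit as $\lambda\to0$, which is the interpolant of least norm.*

Let $T_Dh=\sum_{x\in D}h(x)K_x$. Then $S_D=T_D(\lambda+T_D)^{-1}$, and the minimum of (2) is
$$q_D(g):=\langle S_Dg,g\rangle .$$

Two kernels are of special interest.

*The B-spline kernel* is $\sum_{i,j}B_{ij}(x)B_{ij}(y)$. Here the $B_{ij}$ are those clamped bicubic B-splines on the unit birth-persistence square that vanish on the diagonal. The norm of $H$ is the Euclidean norm of the control grid.

*The power spline kernel* is
$$K_\beta(x,y)=|x-\bar y|^\beta-|x-y|^\beta,\qquad 0<\beta<1.\tag{3}$$
The reflection is the device of Reininghaus et al. (2015), and it makes the kernel vanish on $\Delta$. If $f$ is finitely supported and $\bar f$ is its mirror image, then $K_\beta f=u_{f-\bar f}$. By (1),
$$\|K_\beta f\|_H^2=\tfrac12E(u_{f-\bar f},u_{f-\bar f}),$$
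so $K_\beta$ is strictly positive definite off the diagonal.

The negative results use the following weak form of stability.

**Definition 3.2 (Stability)** *Let $X\subset\Pi\setminus\Delta$ be a closed square, and fix $\lambda>0$ and $0<\theta\le1$. The kernel $K$ is $(p,\theta)$-stable on $X$ if there is a constant $C$ such that*
$$|S_DK_z(y)-S_{D'}K_z(y)|\le C\,W_p(D,D')^\theta$$
*for all $y,z\in X$ and all PDs $D,D'$ contained in $X$.*

If this fails, then by the uniform boundedness principle the Hölder bound in the supremum norm already fails for a single eminence function $Kf$.

### 3.2. Algorithm and LSPIA

For $\lambda>0$, the surface is computed from one linear system:
$$S_Dg=\sum_ic_iK_{x_i},\qquad\big(\lambda I+[K(x_i,x_j)]\big)c=[g(x_i)].\tag{4}$$
Equivalently, $\lambda c_i=(g-S_Dg)(x_i)$. Sampling the surface on a fixed grid gives a vector of fixed length.

For $K_\beta$, the sections $K_x$ are linearly independent. Hence the full surface determines every point of $D$ at which the residual is nonzero, together with its multiplicity.

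LSPIA with step size $\tau$ starts at $h_0=0$ and sets $h_{k+1}=h_k+\tau T_D(g-h_k)$. After $N$ steps it returns
$$S_D^{(N)}g=\big(I-(I-\tau T_D)^N\big)g .$$

## 4. Stability

We first show that least squares moves the Lipschitz threshold from $p=1$ to $p=2$.

**Theorem 4.1 (Lipschitz Stability)** *Let $\Omega\supset\Delta$. Suppose that $K_x=0$ on $\Delta$ and that $\|K_x-K_y\|_H\le L\|x-y\|_\infty$ on $\Omega$. For all PDs $D,D'$ in $\Omega$, all $g\in H$, all $\lambda>0$ and $1\le p\le2$,*
$$\|S_Dg-S_{D'}g\|_H\le L\lambda^{-1/2}\,\|g\|_H\,W_p(D,D').$$
*If $\tau\|T_D\|\le1$ and $\tau\|T_{D'}\|\le1$, the same bound holds for $S^{(N)}$, with $3\sqrt{N\tau}$ in place of $\lambda^{-1/2}$.*

We now turn to the bottleneck distance and take $K=K_\beta$ with $\lambda>0$. Implied constants in this section depend only on $\beta$.

Let $f$ be a finitely supported measure on $\{\operatorname{pers}\le R\}$ of total variation at most one, and let $g=Kf$. Put
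$$F=f-\bar f,\qquad\mu=\frac1\lambda\sum_{x\in D}(\delta_x+\delta_{\bar x}).$$
By (4), the residual $u=g-S_Dg$ extends to the plane as an odd power spline:
$$u=u_a,\qquad a=F-u\mu.\tag{5}$$

The mass of $u\mu$ is not under control, and we use only its sign. The first lemma says that the residual is nevertheless as regular as a single kernel section.

**Lemma 4.1** *For all $x,x'\in\mathbb R^2$ we have $|u(x)-u(x')|\lesssim|x-x'|^\beta$.*

Its proof is a matrix form of the weighted positivity method for higher-order elliptic equations (Mayboroda & Maz'ya, 2009).

Next we flatten $u$ near its zero level. The energy $E$ involves more than one derivative, so truncation is bounded on the corresponding Sobolev space but can increase the energy (Bourdaud & Meyer, 1991; Musina & Nazarov, 2017). The next lemma, which is in the spirit of the Stroock–Varopoulos inequality (Varopoulos, 1985), measures the increase.

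For a power spline $u$, define a finite measure $A$ on $\mathbb R$ and an operator $\Lambda$ by
$$A(I)=\int_{\{u\in I\}}|\nabla u|^{2+\beta}dx,\qquad\Lambda\psi(t)=\int_0^\infty\frac{2\psi(t)-\psi(t-r)-\psi(t+r)}{r^{1+\beta}}\,dr .$$

**Lemma 4.2** *Let $\psi\ge0$ be smooth, with $\psi,\psi',\psi''$ bounded. Put $\Psi(t)=\int_0^t\psi$ and $\Psi_2(t)=\int_0^t\psi^2$. There are $c_1,c_2>0$, depending only on $\beta$, such that every power spline $u$ satisfies*
$$E(u,\Psi(u))\ge c_1\int\Lambda\psi\,dA,\tag{6}$$
$$E(\Psi(u),\Psi(u))\le E(u,\Psi_2(u))+c_2\iint_{t<t'}\frac{(\psi(t)-\psi(t'))^2}{(t'-t)^{2+\beta}}A\big((t,t')\big)\,dt\,dt'.\tag{7}$$

For the residual, this prevents the gradient from concentrating at any level.

**Lemma 4.3** *If $u$ satisfies (5), then $A(I)\lesssim R^{\beta^2}|I|$ for every interval $I$.*

Together, the three lemmas give bottleneck stability.

**Theorem 4.2 (Bottleneck Stability)** *Let $K=K_\beta$ with $0<\beta<1$. There is a constant $C_\beta$ such that, for all $\lambda\ge0$, all PDs $D,D'$ and all $y,z\in\Pi$,*
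$$|S_DK_z(y)-S_{D'}K_z(y)|\le C_\beta(\operatorname{pers}y+\operatorname{pers}z)^{\beta^2}\,W_\infty(D,D')^{\beta(1-\beta)},$$
$$\|S_DK_z-S_{D'}K_z\|_H^2\le C_\beta(\operatorname{pers}z)^{\beta^2}\,W_\infty(D,D')^{\beta(1-\beta)} .$$
*In particular, $K_{1/2}$ is $(p,1/4)$-stable on every square, for every $1\le p\le\infty$.*

**Corollary 4.1** *Let $g\in C_c^\infty(\mathbb R^2)$ satisfy $g(\bar x)=-g(x)$. An example is the persistence multiplied by a symmetric cutoff. For $K=K_{1/2}$ and every $R>0$ there is a constant $C_{g,R}$ such that, for all $\lambda\ge0$ and all PDs,*
$$\sup_{\operatorname{pers}y\le R}|S_Dg(y)-S_{D'}g(y)|\le C_{g,R}\,W_\infty(D,D')^{1/4}.$$

The proofs are given in the supplementary material.

## 5. Limits of Stability

The constructions in this section rest on one inequality. Let $\ell=\sum_ic_iK_{x_i}$, where $(x_i)$ lists $D$. For every $h\in H$,
$$\langle\ell,g\rangle=\langle\ell,h\rangle+\sum_ic_i(g-h)(x_i).$$
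The Cauchy–Schwarz inequality and (2) then give
$$q_D(g)\ge\frac{\langle\ell,g\rangle^2}{\|\ell\|_H^2+\lambda\sum_ic_i^2}.\tag{8}$$

### 5.1. Fixed Grids

Take the B-spline kernel, a unit vector $e$, and a spline $g$ with $g(x)=0$ and $\partial_eg(x)\ne0$ at an interior point $x$. Put $x'=x+e/\sqrt n$. Let $D$ consist of $n$ copies of $x$ and $n$ copies of $x'$, and let $D'$ consist of $2n$ copies of $x$.

Then $q_{D'}(g)=0$. Applying (8) with $\ell=\sqrt n(K_{x'}-K_x)$ shows that $q_D(g)$ stays bounded away from zero as $n\to\infty$. But $W_p(D,D')\le n^{1/p-1/2}$. So the B-spline fit is not uniformly continuous for any $p>2$.

For the bottleneck distance, no change of solver repairs this. Let $\Omega=\{0\le b\le1,\ 0<d-b\le1\}$.

**Theorem 5.1 (Finitely Many Sums)** *Let $\zeta:\Omega\to\mathbb R^m$ be continuous, and let $\rho$ be an arbitrary map from $\mathbb R^m$ to a metric space. If*
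$$\Phi(D)=\rho\Big(\sum_{x\in D}\zeta(x)\Big)$$
*is uniformly continuous for $W_\infty$ on the set of all PDs in $\Omega$, then $\Phi$ is constant.*

The normal equations of PB and its step size are determined by finitely many such sums, provided the eminence is a continuous function of the point. The theorem then applies for every grid and every number of iterations.

### 5.2. Arbitrary Kernels

**Definition 5.1** *A kernel is nondegenerate on $X$ if $K_x$ and $K_y$ are linearly independent for all distinct $x,y\in X$.*

*It has Lipschitz coordinates on $X$ if there are finite signed measures $f_0,f_1,f_2$ on $X$ and an interior point $x_0$ with the following properties. Near $x_0$, the function $Kf_0$ is positive and the map $\varphi=(Kf_1,Kf_2)/Kf_0$ is Lipschitz. At $x_0$, this map has an invertible derivative.*

The B-spline kernel, the kernels $K_\beta$ and all strictly positive definite translation-invariant kernels have Lipschitz coordinates (Section G).

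The next lemma shows that stability makes two opposing demands. Moving a single point requires a smooth feature map. Collapsing a thin strip of points onto a curve requires a rough one.

**Lemma 5.1** *Suppose that $K$ has Lipschitz coordinates and is $(p,\theta)$-stable on $X$. Put $Z_x=K_x/Kf_0(x)$.*

*(i) Near $x_0$ we have $\|Z_x-Z_{x'}\|_H^2\lesssim|x-x'|^\theta$.*

*(ii) If $\|Z_x-Z_{x'}\|_H^2\lesssim|x-x'|^\alpha$ near $x_0$ for some $0<\alpha<1$, then*
$$\theta\Big(1-\frac{1+\alpha}p\Big)\le1-\alpha .$$

Part (ii) uses a normal derivative along a zero set. This idea goes back to the counterexample of Schwartz (1948) to spectral synthesis.

**Theorem 5.2 (Threshold and Barrier)** *Let $2<p\le\infty$ and $\lambda>0$.*

*(a) No kernel that is nondegenerate on $X$ is $(p,1)$-stable on $X$.*

*(b) If a kernel has Lipschitz coordinates and is $(p,\theta)$-stable on $X$, then*
$$\theta\le p-\tfrac12-\sqrt{p^2-2p+\tfrac14}<1 .$$
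*For $p=\infty$ the bound reads $\theta\le1/2$.*

For $K_\beta$ the coordinates can be chosen smooth, and $\|Z_x-Z_{x'}\|_H^2$ is then comparable to $|x-x'|^\beta$. By Theorem 4.2 and Lemma 5.1, its best bottleneck exponent lies between $\beta(1-\beta)$ and $\min(\beta,1-\beta)$. The ratio of these bounds is at most two, and it tends to one as $\beta\to0$ or $\beta\to1$.

## 6. Conclusion

Ridge fitting improves on addition, and its Lipschitz range is exactly $1\le p\le2$. Bottleneck stability is impossible on a fixed grid, but it holds in Hölder form for power splines, with no condition on the configuration of points. Among kernels with Lipschitz coordinates, the best bottleneck exponent lies in $[1/4,1/2]$. Its exact value remains open. So does the case of eminence values that depend on the whole diagram.

## References

Adams, D. R. and Hedberg, L. I. *Function Spaces and Potential Theory*. Springer, 1996.

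Adams, H. et al. Persistence images: A stable vector representation of persistent homology. *Journal of Machine Learning Research*, 18, 2017.

Anonymous. Persistence B-spline grids: A stable vector representation of persistence diagrams based on LSPIA. Manuscript submitted to ICML.

Bouchot, J.-L. and Hamm, K. Stability and robustness of RBF interpolation. arXiv:1603.05168, 2016.

Bourdaud, G. and Meyer, Y. Fonctions qui opèrent sur les espaces de Sobolev. *Journal of Functional Analysis*, 97:351–360, 1991.

Bubenik, P. Statistical topological data analysis using persistence landscapes. *Journal of Machine Learning Research*, 16:77–102, 2015.

Bueno, C. and Hylton, A. On the representation power of set pooling networks. In *NeurIPS*, 2021.

Deng, C. and Lin, H. Progressive and iterative approximation for least squares B-spline curve and surface fitting. *Computer-Aided Design*, 47:32–44, 2014.

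Dong, Z., Lin, H., and Zhou, C. Persistence B-spline grids: Stable vector representation of persistence diagrams based on data fitting. arXiv:1909.08417, 2019 (revised version).

Duchon, J. Splines minimizing rotation-invariant semi-norms in Sobolev spaces. *Lecture Notes in Mathematics*, 571:85–100, 1977.

Gimperlein, H., Goffeng, M., and Louca, N. The magnitude and spectral geometry. arXiv:2201.11363, 2022.

Katsumasa, H., Roff, E., and Yoshinaga, M. Is magnitude 'generically continuous' for finite metric spaces? arXiv:2501.08745, 2025.

Kittaneh, F. On Lipschitz functions of normal operators. *Proceedings of the AMS*, 94:416–418, 1985.

Mayboroda, S. and Maz'ya, V. Boundedness of the gradient of a solution and Wiener test of order one for the biharmonic equation. *Inventiones Mathematicae*, 175:287–334, 2009.

Musina, R. and Nazarov, A. I. A note on truncations in fractional Sobolev spaces. arXiv:1701.04425, 2017.

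Pendyala, V. S. Thirteen results in magnitude theory. arXiv:2610.13958, 2026.

Pitt, L. D. and Robeva, R. S. On the sharp Markov property for Gaussian random fields and spectral synthesis in spaces of Bessel potentials. *Annals of Probability*, 31:1338–1376, 2003.

Reininghaus, J., Huber, S., Bauer, U., and Kwitt, R. A stable multi-scale kernel for topological machine learning. In *CVPR*, pp. 4741–4748, 2015.

Schoenberg, I. J. Metric spaces and positive definite functions. *Transactions of the AMS*, 44:522–536, 1938.

Schwartz, L. Sur une propriété de synthèse spectrale dans les groupes non compacts. *C. R. Acad. Sci. Paris*, 227:424–426, 1948.

Varopoulos, N. Th. Hardy–Littlewood theory for semigroups. *Journal of Functional Analysis*, 63:240–260, 1985.

Wagstaff, E., Fuchs, F., Engelcke, M., Posner, I., and Osborne, M. On the limitations of representing functions on sets. In *ICML*, 2019.

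Yamabe, H. On an arcwise connected subgroup of a Lie group. *Osaka Mathematical Journal*, 2:13–14, 1950.

## Supplementary Material

### A. Proof of Theorem 4.1

Adding diagonal points does not change $T_D$. So we may list $D$ and $D'$ according to an optimal matching for $W_2$. We work in the finite-dimensional span of the sections at these points. Let $Bh=(h(x_i))_i$, and put
$$M=\begin{pmatrix}0&B^*\\B&0\end{pmatrix}.$$
The upper left block of $M^2$ is $T_D$. Define $M'$ in the same way from $D'$. In the Hilbert–Schmidt norm, $\|M-M'\|_{HS}\le\sqrt2\,L\,W_2(D,D')$.

Let $(e_i)$ and $(e_j')$ be orthonormal eigenbases of $M$ and $M'$, with eigenvalues $m_i$ and $m_j'$. For any function $G$,
$$\langle(G(M)-G(M'))e_i,e_j'\rangle=(G(m_i)-G(m_j'))\langle e_i,e_j'\rangle .$$
This gives the standard bound $\|G(M)-G(M')\|_{HS}\le\operatorname{Lip}(G)\|M-M'\|_{HS}$ (Kittaneh, 1985).

For the ridge fit take $G(t)=t^2/(\lambda+t^2)$, whose Lipschitz constant is at most $(2\lambda)^{-1/2}$. For LSPIA take $G(t)=1-(1-\tau t^2)^N$. On $|t|\le\tau^{-1/2}$ its Lipschitz constant is at most $2\sqrt{N\tau}$. In each case the upper left block of $G(M)$ is the fitting operator. Finally, $W_2\le W_p$ for $p\le2$. ∎

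### B. Proof of Lemma 4.1

**Step 1: growth away from a zero.** We show that
$$|u(y)|\le8\operatorname{dist}(y,\{u=0\})^\beta.\tag{9}$$
Translate a zero of $u$ to the origin, and let $y\neq0$. Put
$$\kappa_\gamma(x,y)=|x|^\gamma+|y|^\gamma-|x-y|^\gamma .$$
This kernel is positive semidefinite for $0<\gamma\le2$ (Schoenberg, 1938). Expanding both sides gives the identity
$$2\big(|x|^\beta+|y|^\beta\big)\kappa_\beta(x,y)=\kappa_\beta(x,y)^2+2|x|^\beta|y|^\beta+\kappa_{2\beta}(x,y).\tag{10}$$
All three kernels on the right are positive semidefinite.

Let $y_1,\dots,y_N$ be distinct nonzero points that include $y$ and all nonzero atoms of $F$ and $\mu$. Put
$$G=[\kappa_\beta(y_i,y_j)],\qquad V=\operatorname{diag}(|y_i|^\beta),\qquad P=\operatorname{diag}(\mu\{y_i\}).$$
The matrix $G$ is positive definite by (1).

Since $u(0)=0$ and $a$ has mass zero, we have $u(x)=\int\kappa_\beta(x,\cdot)\,da$. As vectors indexed by the $y_i$, this reads $u=G(F-Pu)$. Hence $u=kF$, where $k=(G^{-1}+P)^{-1}$.

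By (10), $GV+VG\succeq0$. Multiplying on both sides by $G^{-1}$ gives $VG^{-1}+G^{-1}V\succeq0$. Now add $2PV\succeq0$ and multiply on both sides by $k$. This gives $kV+Vk\succeq0$.

Also $k\preceq G$, so $k_{ii}\le2V_i$. The $2\times2$ minors of $kV+Vk$ therefore yield
$$|k_{ij}|(V_i+V_j)\le2\sqrt{V_ik_{ii}V_jk_{jj}}\le4V_iV_j .$$
Thus $|k_{ij}|\le4V_i$. Since $F$ has total variation at most two, (9) follows.

**Step 2: away from the zeros.** The zero set contains $\Delta$. Let $r$ be its distance from $x$. If $|x-x'|\ge r/4$, the lemma follows from (9).

Otherwise, replace $u$ by $r^{-\beta}u(x+r\,\cdot)$. This moves the atoms of $a$ without changing their masses. We may thus assume that $x=0$ and $|x'|<1/4$, that $u$ has constant sign on the open unit disc, and that $|u(y)|\le8(1+|y|)^\beta$.

If $\phi$ is smooth and supported in the disc of radius two, then
$$|(-\Delta_x)^{1+\beta/2}\phi(y)|\lesssim\|\phi\|_{C^4}(1+|y|)^{-4-\beta}.$$
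Hence (1) gives, for every $\varrho\ge1$,
$$\Big|\int\phi(y/\varrho)\,da\Big|\lesssim\|\phi\|_{C^4}\,\varrho^{-\beta}\int\frac{|u(\varrho y)|}{(1+|y|)^{4+\beta}}\,dy\lesssim\|\phi\|_{C^4}.\tag{11}$$

Choose a smooth cutoff $0\le\chi\le1$, supported in the open unit disc and equal to one on $|y|\le1/2$. The measure $\chi u\mu=\chi F-\chi a$ has constant sign. By (11) its mass is bounded, and so $\int\chi\,d|a|\lesssim1$.

Now write
$$u(x')-u(0)=\int\big(|y|^\beta-|y-x'|^\beta\big)\,da(y),$$
and split the integrand by means of $\chi$ and $1-\chi$. The first part contributes $O(|x'|^\beta)$.

In the second part the integrand is smooth, and its derivatives of order $k$ are $O(|x'|(1+|y|)^{\beta-1-k})$. A dyadic partition of unity and (11) bound its integral by a constant times
$$|x'|\sum_{j\ge0}2^{j(\beta-1)}\lesssim|x'|^\beta.\qquad∎$$

### C. Proof of Lemma 4.2

**Step 1: the energy on a line.** For $u,v\in C_c^\infty(\mathbb R)$, put $d_hu(x)=u(x+h/2)-u(x-h/2)$ and
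$$e(u,v)=\int_0^\infty\!\!\int_{\mathbb R}\big(h^2u'v'-d_hu\,d_hv\big)\,dx\,\frac{dh}{h^{3+\beta}} .$$
The bracket is $O(\min(h^4,h^2))$, and it is supported on a set of $x$ of bounded measure. So the integral converges absolutely. By Plancherel's theorem, $e(u,v)$ is a positive multiple of $\int|\xi|^{2+\beta}\hat u\,\overline{\hat v}$.

Let $A_1$ be the image of the measure $|u'|^{2+\beta}dx$ under $u$. For $t<t'$, put
$$J(t,t')=\iint_{x_1<x_2}\mathbf 1\big[t,t'\text{ lie between }u(x_1)\text{ and }u(x_2)\big]\frac{dx_1dx_2}{(x_2-x_1)^{3+\beta}} .$$

Every pair counted here encloses a component $U$ of $\{t<u<t'\}$ on which $u$ passes from one level to the other. The pairs that enclose a given $U$ contribute at most $\gamma|U|^{-1-\beta}$, where $\gamma=1/((1+\beta)(2+\beta))$. Hölder's inequality gives
$$(t'-t)^{2+\beta}\le|U|^{1+\beta}\int_U|u'|^{2+\beta}.$$
Summing over $U$, we obtain
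$$J(t,t')\le\gamma\,(t'-t)^{-2-\beta}A_1\big((t,t')\big).\tag{12}$$

**Step 2: the two inequalities on a line.** Let $I$ be the interval with endpoints $u(x\pm h/2)$. In the difference $e(\Psi(u),\Psi(u))-e(u,\Psi_2(u))$ the derivative terms cancel. What remains of the bracket is
$$|I|\int_I\psi^2-\Big(\int_I\psi\Big)^2=\iint_{t<t',\ t,t'\in I}(\psi(t)-\psi(t'))^2\,dt\,dt' .$$
By Tonelli's theorem and (12), this proves the one-dimensional form of (7).

For (6), we start from
$$d_hu\;d_h\Psi(u)=\iint_{t<t',\ t,t'\in I}(\psi(t)+\psi(t'))\,dt\,dt' .$$
Let $N_\eta$ be the part of this integral where $t'-t\le\eta$. Put $l=h|u'(x)|$ and $Q_\eta(l)=l^2-(l-\eta)_+^2$.

The region that defines $N_\eta$ has area $Q_\eta(|I|)/2$, and it is symmetric under reflection in the midpoint of $I$. For $h\le1$, this midpoint is $u(x)+O(h^2)$, and $|I|=l+O(h^3)$. Also $|Q_\eta'(l)|\le2l$. Taylor's formula therefore gives
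$$N_\eta-\psi(u(x))Q_\eta(l)=O(h^4),$$
uniformly in $\eta$. For $h\ge1$ this difference is $O(h^2)$. It tends to zero pointwise as $\eta\to0$. By dominated convergence,
$$e(u,\Psi(u))=\lim_{\eta\to0}\Big[\iint\psi(u)(h|u'|-\eta)_+^2\frac{dx\,dh}{h^{3+\beta}}-\iint_{t'-t>\eta}(\psi(t)+\psi(t'))J(t,t')\,dt\,dt'\Big].$$

The first integral equals $\gamma\,(2/\beta)\,\eta^{-\beta}\int\psi\,dA_1$. Moreover,
$$\iint_{r,r'>0,\ r+r'>\eta}\frac{2\,dr\,dr'}{(r+r')^{2+\beta}}=\frac2\beta\,\eta^{-\beta}.$$
Since $\psi\ge0$, we may use (12) in the second integral. The expression in square brackets is thus at least
$$\gamma\int dA_1(t)\iint_{r,r'>0,\ r+r'>\eta}\frac{2\psi(t)-\psi(t-r)-\psi(t+r')}{(r+r')^{2+\beta}}\,dr\,dr' .$$
By symmetry, $\psi(t+r')$ may be replaced by $\psi(t+r)$. The limit as $\eta\to0$ is then $\frac\gamma{1+\beta}\int\Lambda\psi\,dA_1$. This is the one-dimensional form of (6).

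**Step 3: the plane.** Let $u\in C_c^\infty(\mathbb R^2)$. Apply Step 2 on every line, and integrate over all lines. For any vector $w$, the average of $|w\cdot\omega|^{2+\beta}$ over unit vectors $\omega$ is a fixed multiple of $|w|^{2+\beta}$. Taking $w=\xi$ turns $e$ into a multiple of $E$. Taking $w=\nabla u$ turns $A_1$ into a multiple of $A$. This proves (6) and (7) for such $u$.

Now let $u$ be a power spline. Mollify it at scale $1/n$ and cut it off at radius $n$. The resulting functions $u_n$ are bounded in $C^\beta$ and converge uniformly to $u$. By the decay of $u$ at infinity, $\nabla u_n\to\nabla u$ in $H^{\beta/2}$ and in $L^{2+\beta}$.

Bounded $\beta$-Hölder functions are multipliers of $H^{\beta/2}$, as the Gagliardo seminorm shows. Therefore $\Psi(u)\in\mathcal V$, and $\psi(u_n)\nabla u_n$ converges weakly to $\psi(u)\nabla u$ in $H^{\beta/2}$. The same holds with $\psi^2$ in place of $\psi$.

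It follows that $E(u_n,\Psi(u_n))$ and $E(u_n,\Psi_2(u_n))$ converge, and that the left side of (7) is lower semicontinuous along the sequence. Both terms that involve $A$ are integrals of bounded continuous functions against $A$, so they converge too. ∎

### D. Proof of Lemma 4.3

If $\psi\ge0$, then $u\Psi(u)\ge0$. So (1) and (5) give
$$E(u,\Psi(u))\le\int\Psi(u)\,dF.\tag{13}$$

Let $b\ge0$ be smooth with compact support. Take $\psi=c\,|t|^{\beta-1}*b$, with $c>0$ chosen so that $\Lambda\psi=b$. This is possible because the symbol of $\Lambda$ is a positive multiple of $|\xi|^\beta$ and $\beta<1$. Then $|\Psi(t)|\lesssim|t|^\beta\|b\|_1$.

By (9), $|u|\le8R^\beta$ on the support of $F$. Now (6) and (13) give $\int b\,dA\lesssim R^{\beta^2}\|b\|_1$. ∎

### E. Proofs of Theorem 4.2 and Corollary 4.1

We may assume $\lambda>0$, since the case $\lambda=0$ follows in the limit. Let $\delta=W_\infty(D,D')>0$.

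Add diagonal points to realize an optimal matching, and define $\mu$ and $\mu'$ from the two lists. Equation (5) is unaffected, because the residuals $u$ and $u'$ vanish on $\Delta$. For $v\in\mathcal V$, put
$$\mathcal J_\mu(v)=2\int v\,dF-E(v,v)-\int v^2d\mu .$$
By (1) and (5),
$$\mathcal J_\mu(u)-\mathcal J_\mu(v)\ge E(u-v,u-v),\qquad\mathcal J_\mu(u)=2\|g\|_H^2-2q_D(g).\tag{14}$$
The same relations hold for $\mu'$ and $u'$.

By Lemma 4.1, the values of $u$ at matched points differ by at most $\varepsilon=C\delta^\beta$. Fix a smooth even function $0\le\chi\le1$, supported in $[-2,2]$ and equal to one on $[-1,1]$. Put
$$\psi(t)=\chi(t/\varepsilon),\qquad w=\Psi(u),\qquad v=u-w .$$
Then $|v|\le(|u|-\varepsilon)_+$. Hence $|v(x_i')|\le|u(x_i)|$ for each matched pair, and likewise for the mirror images. Thus $\int v^2d\mu'\le\int u^2d\mu$, however many points there are. Consequently
$$\mathcal J_{\mu'}(v)\ge\mathcal J_\mu(u)-2\int w\,dF+2E(u,w)-E(w,w).$$

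We bound the three error terms by a multiple of $\varpi:=R^{\beta^2}\varepsilon^{1-\beta}$.

- On the support of $F$, both $|w|$ and $|\Psi_2(u)|$ are at most $\min(8R^\beta,2\varepsilon)\lesssim\varpi$.
- By scaling, $\|\Lambda\psi\|_1\lesssim\varepsilon^{1-\beta}$. So (6) and Lemma 4.3 give $E(u,w)\ge-C\varpi$.
- Again by scaling, $\iint(\psi(t)-\psi(t'))^2|t-t'|^{-1-\beta}\,dt\,dt'\lesssim\varepsilon^{1-\beta}$. So (7), Lemma 4.3 and (13) for $\Psi_2$ give $E(w,w)\lesssim\varpi$.

Therefore
$$\mathcal J_{\mu'}(u')\ge\mathcal J_{\mu'}(v)\ge\mathcal J_\mu(u)-C\varpi .$$
Exchanging $D$ and $D'$ and using (14), we get
$$|q_D(g)-q_{D'}(g)|\lesssim\varpi\lesssim R^{\beta^2}\delta^{\beta(1-\beta)} .$$
Polarization with $f=(\delta_y\pm\delta_z)/2$ gives the first bound of the theorem.

We have also shown that $\mathcal J_{\mu'}(u')-\mathcal J_{\mu'}(v)\lesssim\varpi$. By (14), $E(u'-v,u'-v)\lesssim\varpi$. Together with $E(w,w)\lesssim\varpi$, this yields $E(u-u',u-u')\lesssim\varpi$. For $f=\delta_z$ this is the second bound.

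For the corollary, write $g=\int_\Pi K_z\,f(z)\,dz$, where $f$ is a constant multiple of $(-\Delta_x)^{5/4}g$. This uses the fundamental solution and the oddness of $g$. Since $|f(z)|\le C_g(1+|z|)^{-9/2}$, we may integrate the first bound in $z$. ∎

### F. Proof of Theorem 5.1

Fix $0<\delta<1$. Let $\omega$ be the supremum of the distance between $\Phi(D)$ and $\Phi(D')$ over pairs with $W_\infty(D,D')\le\delta$. For $k\ge1$, put $U_k=\Omega\cap\{\operatorname{pers}\le k\delta\}$, and let $G_k$ be the additive group generated by $\zeta(U_k)$.

The differences $\zeta(x)-\zeta(y)$ with $x,y\in U_k$ generate a path-connected subgroup $V_k$ of $\mathbb R^m$. Every such subgroup is a linear subspace (Yamabe, 1950). For a fixed $x_*\in U_1$ we have $G_k=V_k+\mathbb Z\zeta(x_*)$. So the increasing sequence $(G_k)$ changes at most $m$ times.

Let $c_k$ be the supremum of the distance between $\Phi(D+Y)$ and $\Phi(D)$, over all PDs $D$ in $\Omega$ and $Y$ in $U_k$. Here $+$ is the union of multisets. Clearly $c_1\le\omega$. Lowering death times by at most $\delta$ shows that $c_{k+1}\le c_k+\omega$.

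Suppose that $G_l=G_k$ for some $l>k$, and let $Y\subset U_l$. Then there are PDs $Y^+,Y^-\subset U_k$ such that $Y+Y^-$ and $Y^+$ have the same sum of $\zeta$. Hence $\Phi(D+Y+Y^-)=\Phi(D+Y^+)$, and so $c_l\le2c_k$.

There are at most $m+1$ runs on which $G_k$ is constant. It follows that $c_k\le2^{m+2}\omega$ for all $k$. Thus every $\Phi(Y)$ lies within $2^{m+2}\omega$ of $\Phi(\emptyset)$. Finally, $\omega\to0$ as $\delta\to0$. ∎

### G. Kernels with Lipschitz Coordinates

For the B-spline kernel, the sections $K_z$ with $z\in X$ span the restriction of $H$ to $X$. Write $t=d-b$. The splines $t$, $tb$ and $t^2$ then give $\varphi=(b,t)$.

For the other kernels, $Kf$ is smooth in the interior of $X$ whenever $f$ is smooth and supported there. It suffices to show that the values and gradients of these functions at $x_0$ span $\mathbb R^3$. If they do not, then $(c+e\cdot\nabla_x)K(x_0,z)=0$ as a distribution in $z$, for some $(c,e)\ne0$.

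For $K_\beta$, the singularity at $z=x_0$ rules this out. Now let $K(x,z)=k(x-z)$ be strictly positive definite. Since $k(0)>0$, we must have $e\ne0$, and then $k(te)=k(0)\exp(-ct)$ for small $t$. As $k$ is even, $k(te)=k(0)$. This contradicts strict positive definiteness. ∎

### H. Proof of Lemma 5.1

Write $g_i=Kf_i$. Choose a small closed square $Q_0$ centered at $x_0$ with the following properties:

- $g_0$ and $K_{x_0}$ are bounded below on $Q_0$ by a positive constant,
- $\varphi$ is Lipschitz on $Q_0$,
- $\varphi(\partial Q_0)$ has winding number $\pm1$ around $\varphi(x_0)$.

**Part (i).** For a diagram with one point,
$$S_{\{x\}}K_z(y)=\frac{K(z,x)K(x,y)}{\lambda+K(x,x)} .$$
Hence
$$\frac{K(z,x)}{K(x_0,x)}=\frac{S_{\{x\}}K_z(x_0)}{S_{\{x\}}K_{x_0}(x_0)}\tag{15}$$
is $\theta$-Hölder in $x\in Q_0$, uniformly in $z\in X$. Integrating against $f_0$ and dividing, we find that the same is true of $Z_x(z)$. Part (i) follows from
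$$\|Z_x-Z_{x'}\|_H^2=\frac{(Z_x-Z_{x'})(x)}{g_0(x)}-\frac{(Z_x-Z_{x'})(x')}{g_0(x')} .$$

**Part (ii), Step 1: an inverse of $\varphi$.** Shrink $Q_0$, if necessary, so that the hypothesis of (ii) holds on it. Let $\Gamma_j$ be the image under $\varphi$ of the boundaries of the dyadic subsquares of $Q_0$ of generation $j$. For $r\le1$, the $r$-neighborhood of $\Gamma_j$ has area $O(\min(1,2^jr))$.

Let $U$ be the set of points $y\notin\bigcup_j\Gamma_j$ around which $\varphi(\partial Q_0)$ has nonzero winding number. This set is bounded. It contains almost every point of some disc $B$.

Winding numbers are additive over the four children of a square. For $y\in U$, we may therefore repeatedly choose the first child $Q$ for which $\varphi(\partial Q)$ has nonzero winding number around $y$. The chosen squares shrink to a point $\sigma(y)$ with $\varphi(\sigma(y))=y$.

Put $Z(y)=Z_{\sigma(y)}$ on $U$, and $Z(y)=0$ elsewhere. If $\operatorname{dist}(y,\Gamma_j)>|h|$, then $y$ and $y+h$ have the same winding numbers through generation $j$. For almost every such $y$ we get $\|Z(y+h)-Z(y)\|_H^2\lesssim2^{-j\alpha}$. So, for $|h|\le1$,
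$$\int\|Z(y+h)-Z(y)\|_H^2\,dy\lesssim\sum_{j\ge0}2^{-j\alpha}\min(1,2^j|h|)\lesssim|h|^\alpha .$$
Averaging over $|h|\le1/r$ and applying Plancherel's theorem gives
$$\int_{|\xi|\ge r}\|\hat Z(\xi)\|^2\,d\xi\lesssim r^{-\alpha}\qquad(r\ge1).\tag{16}$$

**Step 2: normal derivatives.** Fix a smooth even probability density $b$, supported in $[-1,1]$ and nonincreasing on $[0,1]$. For small $\eta>0$, put $\omega_\eta(r)=-\eta^{-2}b'(r/\eta)$. Then $r\,\omega_\eta(r)$ is nonnegative and has integral one.

For a unit vector $e$ and $t\in\mathbb R$, define
$$\ell_{e,t}=\int\omega_\eta(y\cdot e-t)Z(y)\,dy,\qquad g_{e,t}=e_1g_1+e_2g_2-t\,g_0 .$$
For $y\in U$ we have $\langle Z(y),g_{e,t}\rangle=y\cdot e-t$. Hence $\langle\ell_{e,t},g_{e,t}\rangle\ge c>0$ whenever the line $y\cdot e=t$ meets the concentric disc $\frac12B$.

Take the Fourier transform in $t$ and pass to polar coordinates. Summing (16) over dyadic shells, we obtain
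$$\iint\|\ell_{e,t}\|_H^2\,dt\,de\lesssim\int|\xi|\,|\hat b(\eta|\xi|)|^2\,\|\hat Z(\xi)\|^2\,d\xi\lesssim\eta^{\alpha-1}.\tag{17}$$

**Step 3: the diagram $D$.** Choose a uniformly random line $(e,t)$ that meets $\frac12B$, and write $g=g_{e,t}$. Fix $r_0$ with $U\subset\{|y|\le r_0\}$, and let $n=\lceil\eta^{-1-\alpha}\rceil$. Sample $y_1,\dots,y_n$ independently and uniformly from the rectangle
$$\{|y\cdot e-t|\le\eta,\ |y\cdot e^\perp|\le r_0\}.$$
Let $D$ consist of the points $x_i=\sigma(y_i)$ for which $y_i\in U$. Put
$$\hat\ell=\frac{4r_0\eta}n\sum_i\omega_\eta(y_i\cdot e-t)Z(y_i)=\sum_{y_i\in U}c_iK_{x_i}.$$
Here $|c_i|\lesssim1/(n\eta)$, so $\sum_i c_i^2\lesssim\eta^{\alpha-1}$.

Fix a small $\epsilon>0$. For $\eta<\epsilon$, choose $j$ with $\epsilon/2<2^j\eta\le\epsilon$. Call $i$ *bad* if $\operatorname{dist}(y_i,\Gamma_j)\le\eta$. We have three estimates.

- Given the line, $\hat\ell$ has mean $\ell_{e,t}$ and variance $O(1/(n\eta^2))$. By (17), the expectation of $\|\hat\ell\|_H^2$ is $O(\eta^{\alpha-1})$.
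- Given the line, $\langle\hat\ell,g\rangle$ is an average of $n$ independent bounded variables with mean at least $c$. It exceeds $c/2$ with probability tending to one.
- The unconditional law of each $y_i$ has bounded density. So the expected number of bad indices is $O(\epsilon n)$.

By Markov's inequality, some outcome satisfies all three bounds, with constants independent of $\epsilon$ and $\eta$. For this outcome, (8) gives
$$q_D(g)\ge c_0\,\eta^{1-\alpha},$$
where $c_0>0$ is independent of $\epsilon$ and $\eta$.

**Step 4: the diagram $D'$.** Suppose that $y_i\in U$ and that $i$ is not bad. Let $Q$ be the square of generation $j$ chosen for $y_i$, and let $y_i'$ be the orthogonal projection of $y_i$ onto the line. The curve $\varphi(\partial Q)$ has the same nonzero winding number around $y_i'$ as around $y_i$. So there is a point $x_i'\in Q$ with $\varphi(x_i')=y_i'$, and then $g(x_i')=0$.

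For bad $i$, put $x_i'=x_i$. In this case $|g(x_i')|\lesssim\eta$.

Let $D'=(x_i')$. Taking $h=0$ in (2) gives
$$q_{D'}(g)\lesssim\epsilon n\eta^2\lesssim\epsilon\,\eta^{1-\alpha}.$$
Now fix $\epsilon$ so small that $q_{D'}(g)\le\frac12c_0\eta^{1-\alpha}$. Every point has moved by $O(\eta)$, so
$$W_p(D,D')\lesssim\eta\,n^{1/p}\lesssim\eta^{1-(1+\alpha)/p}.$$

Finally, $g=Kf$ for a measure $f$ on $X$ of bounded total variation. Integrating Definition 3.2 against $f\otimes f$ gives
$$\eta^{1-\alpha}\lesssim q_D(g)-q_{D'}(g)\lesssim\eta^{\theta(1-(1+\alpha)/p)} .$$
Letting $\eta\to0$ proves (ii). ∎

### I. Proof of Theorem 5.2

**(b)** By part (i) of Lemma 5.1, part (ii) applies to every $0<\alpha<\theta$. Letting $\alpha$ increase to $\theta$ gives
$$\theta\Big(1-\frac{1+\theta}p\Big)\le1-\theta .$$
For $p=\infty$, this says $\theta\le1/2$. For finite $p$, it says $\theta^2-(2p-1)\theta+p\ge0$. This quadratic equals $2-p<0$ at $\theta=1$. So $\theta$ is at most its smaller root, which is the stated bound.

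**(a)** Suppose that $K$ is nondegenerate and $(p,1)$-stable. By (b), it is enough to find Lipschitz coordinates.

Choose a subsquare $Q\subset X$ and a point $z_0$ such that $K_{z_0}$ is positive on $Q$. Formula (15), with $z_0$ in place of $x_0$, shows that the functions $K_z/K_{z_0}$ for $z\in X$ are Lipschitz on $Q$. By nondegeneracy, they separate points. By compactness, finitely many of them form a Lipschitz map $\Theta:Q\to\mathbb R^N$ under which opposite sides of $Q$ have disjoint images.

Consider the Lipschitz map
$$\Xi(x)=\big(\operatorname{dist}(\Theta(x),\Theta(\text{left side})),\ \operatorname{dist}(\Theta(x),\Theta(\text{bottom side}))\big).$$
By the Poincaré–Miranda theorem, its image contains a square. By the area formula, its derivative is therefore invertible on a set of positive measure.

By Rademacher's theorem, this set contains an interior point $x_0$ of $Q$ at which $\Theta$ is differentiable. Since $|\Xi(x)-\Xi(x_0)|\le\sqrt2\,|\Theta(x)-\Theta(x_0)|$, the derivative of $\Theta$ at $x_0$ has rank two. Two of the components of $\Theta$ are then Lipschitz coordinates, and (b) gives the contradiction $1<1$. ∎
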